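# A Short Proof of a Corrected Representation Theorem for Dynamic-Limited Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic-limited revision, introduced by Sauerwald, Kern-Isberner and Beierle, revises by a total preorder on a non-empty set of worlds and ignores inputs that have no model in this set. Their main theorem states that seven postulates characterise these operators over a finite propositional signature. We show that this statement is false as printed, already for two atoms and consistent belief sets. It becomes true, for every set of epistemic states, once two necessary conditions are added: consequences of accepted inputs are accepted, and revision by a tautology is consistent. We give a short, self-contained proof of the corrected theorem which needs no transitivity argument. The same argument yields a corrected representation theorem for inherence-limited revision, provided that not all states have the same belief set.

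## 1 Introduction

In the AGM theory (Alchourrón, Gärdenfors and Makinson 1985), revision can be described as selecting the most plausible models of the input (Katsuno and Mendelzon 1991; Darwiche and Pearl 1997). Non-prioritised revision also allows the agent to reject the input. In credibility-limited revision (Hansson et al. 2001; Booth et al. 2012; Sauerwald 2024), this happens when the input has no model in a set of credible worlds, and that set contains all models of the current beliefs. Sauerwald, Kern-Isberner and Beierle (2021), henceforth SKB, drop the last requirement and obtain the dynamic-limited revision operators.

Theorem 21 of SKB says that these operators are exactly those satisfying the postulates (DL1)–(DL7). **The postulates are necessary but not sufficient, so the theorem cannot be proved as printed.** They allow an agent who believes $a\land b$ to accept $a\land\neg b$ and yet reject $\neg b$. This violates the postulate (CL5) of Booth et al. (2012), which SKB take to follow from their list. We add (CL5), together with a consistency condition that matters only for inconsistent belief sets. Every dynamic-limited operator satisfies both, so the class being characterised is unchanged.

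The argument of SKB defines a relation from revisions by two-world formulas. It then treats totality, transitivity, faithfulness and two inclusions, applying the trichotomy postulate (DL7) seven times, and it is repeated for a second representation theorem. We instead remove the selected worlds layer by layer, which gives a total preorder from the start. After a one-line induction, two applications of trichotomy identify the result of every accepted input, and one lemma serves both theorems.

The layer construction is not new. Rationalising a choice function by a total preorder goes back to Arrow (1959), and ranking by repeated removal of what is chosen is the sequential solution studied by Horan and Sprumont (2016). Booth and Varzinczak (2026) use a related inductive construction for revision based on biorders. The link between trichotomy and the supplementary AGM postulates is also classical (see Falakh, Rudolph and Sauerwald 2021). The step specific to the present setting is a short reduction to inputs whose models all lie in the domain of the preorder. Operators that deliberately violate (CL5) are studied by Schwind (2025) and by Booth and Varzinczak (2026). Our corrections concern the arXiv text of SKB; we have not compared them with the dissertation of Sauerwald (2022).

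The contributions of this paper are:

- Counterexamples to the two representation theorems of SKB.
- A short proof that (DL1)–(DL7) and the two added conditions characterise dynamic-limited revision.
- A corrected theorem for inherence-limited revision, assuming that at least two different belief sets occur.

Sections 2 and 3 fix the notation and the operators. Section 4 recovers the domain of the preorder from the operator. Section 5 contains the counterexamples and the main theorem, Section 6 treats inherence-limited revision, and Section 7 concludes. Complete proofs follow the references. They rely on no cited result.

## 2 Formal Background

**Propositional Logic and Preorders.** Let $\mathcal L$ be the propositional language over a finite non-empty signature, and let $\Omega$ be its set of worlds. For $A\subseteq\Omega$, let $\varphi_A$ be a formula with $\mathrm{Mod}(\varphi_A)=A$, and write $\varphi_\omega$ for $\varphi_{\{\omega\}}$. We say that $A$ *meets* $B$ if $A\cap B\neq\emptyset$, and that it *misses* $B$ otherwise. For a total preorder $\preceq$ on $S\subseteq\Omega$, put
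$$\min(A,\preceq)=\{\omega\in A\cap S\mid \omega\preceq\omega'\text{ for all }\omega'\in A\cap S\}.$$
(The formula in SKB omits the condition $\omega\in A$, which their wording and proofs assume.)

**Epistemic States.** Each element $\Psi$ of a set $\mathcal E$ of epistemic states has a deductively closed, possibly inconsistent belief set $\mathrm{Bel}(\Psi)$, with set of models $\mathrm{Mod}(\Psi)$. A *belief change operator* is a map $\star:\mathcal E\times\mathcal L\to\mathcal E$.

Suppose that equivalent inputs yield the same belief set. Whenever a state $\Psi$ is fixed, we then write
$$K=\mathrm{Mod}(\Psi),\qquad f(A)=\mathrm{Mod}(\Psi\star\varphi_A).$$
Thus $\varphi_A$ is *accepted*, that is, believed after the change, exactly when $f(A)\subseteq A$. Belief sets are determined by their models, and intersecting two belief sets corresponds to taking the union of their models.

## 3 Dynamic-Limited Revision

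**Definition 1** (SKB). A *limited assignment* gives each state $\Psi$ a non-empty set $\mathcal S_\Psi\subseteq\Omega$ and a total preorder $\preceq_\Psi$ on it. It is *faithful* if $\min(\mathcal S_\Psi,\preceq_\Psi)=\mathrm{Mod}(\Psi)\cap\mathcal S_\Psi$ whenever this intersection is non-empty. It is *compatible* with $\star$ if it is faithful and, for all $\Psi$ and $\alpha$,
$$\mathrm{Mod}(\Psi\star\alpha)=\begin{cases}\min(\mathrm{Mod}(\alpha),\preceq_\Psi)&\text{if }\mathrm{Mod}(\alpha)\text{ meets }\mathcal S_\Psi,\\ \mathrm{Mod}(\Psi)&\text{otherwise.}\end{cases}\tag{1}$$
An operator with a compatible assignment is a *dynamic-limited revision operator*.

## 4 Characterisation of $\mathcal S_\Psi$

The postulates refer to $\mathcal S_\Psi$ indirectly, through the following notions.

**Definition 2** (SKB). For an operator $\star$ and a state $\Psi$, consider these conditions on a formula $\alpha$:

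- **(S1)** If $\mathrm{Bel}(\Psi)\cup\{\alpha\}$ is consistent, then $\mathrm{Bel}(\Psi\star\beta)\subseteq\mathrm{Bel}(\Psi\star\alpha)$ whenever $\alpha\models\beta$.
- **(S2)** Whenever $\mathrm{Bel}(\Psi\star\beta)\subseteq\mathrm{Bel}(\Psi\star\alpha)$, the set $\mathrm{Bel}(\Psi\star\beta)\cup\{\alpha\}$ is consistent.

A formula is *latent* in $\Psi$ if it and all consistent formulas entailing it satisfy (S1) and (S2). A formula or belief set is *reasonable* in $\Psi$ if it is equivalent to a disjunction of one or more latent formulas.

Let $R_\Psi$ be the set of worlds $\omega$ such that $\varphi_\omega$ satisfies (S1) and (S2). In terms of $f$, these two conditions read:

- **(s1)** If $\omega\in K$, then $f(\{\omega\})\subseteq f(B)$ for all $B$ containing $\omega$.
- **(s2)** $\omega\in f(\{\omega\})$.

Indeed, (S2) says that every value $f(B)$ which includes $f(\{\omega\})$ contains $\omega$, and it suffices to test $B=\{\omega\}$.

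**Lemma 3.** *Let $\star$ yield equal belief sets for equivalent inputs, and let $\Psi\in\mathcal E$.*

*(a) A formula $\alpha$ is reasonable in $\Psi$ if and only if $\emptyset\neq\mathrm{Mod}(\alpha)\subseteq R_\Psi$.*

*(b) If $\star$ is compatible with a limited assignment, then $R_\Psi=\mathcal S_\Psi$.*

Together, the two parts give Proposition 19 of SKB. Part (a) does not assume that $\star$ is dynamic-limited, so it is available in both directions of the representation theorem.

## 5 Representation Theorem

**Postulates.** SKB require the following for all $\Psi,\alpha,\beta$, where "reasonable" means reasonable in $\Psi$:

- **(DL1)** $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Bel}(\Psi)$ or $\alpha\in\mathrm{Bel}(\Psi\star\alpha)$.
- **(DL2)** $\mathrm{Bel}(\Psi\star\alpha)$ equals $\mathrm{Bel}(\Psi)$ or is reasonable.
- **(DL3)** If $\alpha$ is reasonable and consistent with $\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Cn}(\mathrm{Bel}(\Psi)\cup\{\alpha\})$.
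- **(DL4)** If a reasonable formula entails $\beta$, then $\mathrm{Bel}(\Psi\star\beta)$ is reasonable.
- **(DL5)** If $\mathrm{Bel}(\Psi)$ is consistent, so is $\mathrm{Bel}(\Psi\star\alpha)$.
- **(DL6)** If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Bel}(\Psi\star\beta)$.
- **(DL7)** $\mathrm{Bel}(\Psi\star(\alpha\lor\beta))$ is $\mathrm{Bel}(\Psi\star\alpha)$, $\mathrm{Bel}(\Psi\star\beta)$, or their intersection.

We add the postulate (CL5) of Booth et al. (2012) and a non-triviality condition:

- **(CL5)** If $\alpha\in\mathrm{Bel}(\Psi\star\alpha)$ and $\alpha\models\beta$, then $\beta\in\mathrm{Bel}(\Psi\star\beta)$.
- **(NT)** $\mathrm{Bel}(\Psi\star\top)$ is consistent.

**Theorem 4.** *Let $\mathcal E$ be any set of epistemic states. A belief change operator on $\mathcal E$ is a dynamic-limited revision operator if and only if it satisfies (DL1)–(DL7), (CL5) and (NT).*

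If all belief sets are consistent, then (NT) follows from (DL5), and (CL5) is the only addition.

**Construction of the Preorder.** The proof rests on the following statement about finite sets. Given $S\subseteq\Omega$, call a set *admissible* if it is a non-empty subset of $S$.

**Lemma 5.** *Let $K,S\subseteq\Omega$, and let $f:2^\Omega\to2^\Omega$ satisfy the following for all $A,B\subseteq\Omega$:*

- **(F0)** *$f(\{\omega\})=\{\omega\}$ for all $\omega\in S$.*
- **(F1)** *$f(A)=K$ or $f(A)\subseteq A$.*
- **(F2)** *$f(A)=K$ or $f(A)$ is admissible.*
- **(F3)** *If $A$ is admissible and meets $K$, then $f(A)=A\cap K$.*
- **(F4)** *If $A$ meets $S$, then $f(A)$ is admissible.*
- **(F5)** *$f(A\cup B)$ is $f(A)$, $f(B)$ or $f(A)\cup f(B)$.*

*Then there is a total preorder $\preceq$ on $S$ such that $\min(S,\preceq)=K\cap S$ if $K$ meets $S$, and*
$$f(A)=\begin{cases}\min(A,\preceq)&\text{if }A\text{ meets }S\text{ and }f(A)\subseteq A,\\ K&\text{otherwise.}\end{cases}\tag{2}$$

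For $S=R_\Psi$, the hypotheses follow from (DL1)–(DL7) alone. Comparing (2) with Definition 1 shows what is still missing. The postulate (CL5) removes the proviso $f(A)\subseteq A$, and (NT) makes $S$ non-empty.

**Necessity of the Additions.** Neither added postulate can be omitted.

**Example 1.** Take the signature $\{a,b\}$, and let $\mathcal E$ consist of all consistent belief sets, with $\mathrm{Bel}(\Psi)=\Psi$. Write $k=ab$ and $s=a\overline b$. At the state with $K=\{k\}$, define
$$f(A)=\begin{cases}\{s\}&\text{if }A=\{s\},\\ \{k\}&\text{otherwise.}\end{cases}$$
At every other state, use (1) with $\mathcal S_\Psi=\{k,s\}$ and any faithful preorder. All postulates hold at those other states, because the "only if" direction of Theorem 4 is proved state by state.

At the exceptional state, $k$ and $s$ satisfy (s1) and (s2), while the other two worlds violate (s2). Hence $R_\Psi=\{k,s\}$. Both values of $f$ are therefore reasonable, which gives (DL2), (DL4), (DL5) and (NT). Postulates (DL1) and (DL6) hold by construction, and (DL3) holds because $k\in A$ implies $f(A)=\{k\}$. For (DL7), if $A\cup B=\{s\}$ then one of $A,B$ equals $\{s\}$, and if $A\cup B\neq\{s\}$ then one of them differs from $\{s\}$.

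The operator is not dynamic-limited. Since $f(\{s\})\neq K$, a compatible assignment must have $s\in\mathcal S_\Psi$. Then (1) forces $\neg b$ to be accepted, whereas $f(\mathrm{Mod}(\neg b))=\{ab\}$.

The example locates the gap in the proof by SKB. For an input $\alpha$ with a model in $\mathcal S_\Psi$, they settle the case $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Bel}(\Psi)$ by faithfulness. That step needs $\alpha\in\mathrm{Bel}(\Psi)$, which fails here for $\alpha=\neg b$.

**Example 2.** Let $\mathcal E$ consist of one state with an inconsistent belief set. The only operator has $f(A)=K=\emptyset$ for all $A$. No formula is reasonable, and (DL1)–(DL7) and (CL5) hold. The operator is not dynamic-limited, since (1) implies $f(\Omega)\neq\emptyset$.

In Example 1 the prior belief set is reasonable, and in Example 2 it is inconsistent. These are the only kinds of state at which the original postulates can be insufficient.

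**Corollary 6.** *Let $\star$ satisfy (DL1)–(DL7), and let $\mathrm{Bel}(\Psi)$ be consistent and not reasonable in $\Psi$. Then $R_\Psi$ is non-empty and carries a faithful total preorder such that (1) holds at $\Psi$, with $\mathcal S_\Psi=R_\Psi$, for every input.*

## 6 Inherent and Immanent Beliefs

SKB also consider operators for which the domain of the preorder is the same in all states.

**Definition 7** (SKB). A formula $\alpha$ is *inherent* for $\star$ if $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Cn}(\alpha)$ for every state $\Psi$. A formula or belief set is *immanent* if it is equivalent to a disjunction of one or more inherent formulas. The postulates (IL1)–(IL7) for *inherence-limited revision* are (DL1)–(DL7) with "immanent" in place of "reasonable".

SKB print the left side of (IL3) as $\mathrm{Bel}(\Psi\star\alpha)\cup\{\alpha\}$. That version is equivalent, since it puts $\alpha\land\alpha$, and hence $\alpha$, into $\mathrm{Bel}(\Psi\star\alpha)$.

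Their Theorem 41 asserts that (IL1)–(IL7) characterise the dynamic-limited operators with constant $\mathcal S_\Psi$. It needs the following correction.

**Theorem 8.** *Suppose that not all states in $\mathcal E$ have the same belief set. An operator is compatible with a limited assignment in which $\mathcal S_\Psi$ is independent of $\Psi$ if and only if it satisfies (IL1)–(IL7) and (CL5) and has a consistent inherent formula.*

Each of the three added assumptions is needed. The following operators satisfy (IL1)–(IL7) and two of the assumptions, but none is dynamic-limited.

- The operator of Example 1 violates only (CL5). Its inherent formulas are those equivalent to $\varphi_k$ or $\varphi_s$, so immanent and reasonable formulas coincide.
- The operator $\Psi\star\alpha=\Psi$ on the set of all consistent belief sets has no inherent formula.
- The unique operator on a single state with at least two models violates only the assumption on $\mathcal E$.

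In the last two cases there is a state at which no input yields exactly one model, contrary to (1).

## 7 Summary and Future Work

Over a finite signature, dynamic-limited revision is characterised by (DL1)–(DL7) together with (CL5) and (NT), and neither addition is redundant. A single lemma on finite sets gives both this theorem and, when at least two belief sets occur, a counterpart for constant domains.

Equation (2) describes what an operator satisfying only (DL1)–(DL7) does with the inputs it accepts. We have not described which sets of inputs such an operator can reject. Such a description would allow a comparison with the context-based revision of Schwind (2025).

## Supplementary Material: Proofs

We begin with the two lemmas.

### Proof of Lemma 3

*Statement (a).* A latent formula $\alpha$ is consistent, by (S2) with $\beta=\alpha$, and its models lie in $R_\Psi$ by definition. Both properties pass to disjunctions. Conversely, $\varphi_\omega$ is latent for $\omega\in R_\Psi$, because every consistent formula entailing it is equivalent to it. A consistent formula is equivalent to the disjunction of the formulas $\varphi_\omega$ over its models.

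*Statement (b).* Let $\omega\in\mathcal S_\Psi$. Then $f(\{\omega\})=\{\omega\}$. If also $\omega\in K$, faithfulness makes $\omega$ minimal in every set containing it. So (s1) and (s2) hold.

Now suppose $\omega\in R_\Psi\setminus\mathcal S_\Psi$. By (s2), $\omega\in f(\{\omega\})=K$. Then (s1) gives $\omega\in f(\Omega)\subseteq\mathcal S_\Psi$, a contradiction. ∎

### Proof of Lemma 5

*The preorder.* By (F0), (F5) and induction on $|A|$,
$$\emptyset\neq f(A)\subseteq A\quad\text{for every admissible }A.\tag{3}$$
Put $S_0=S$, and put $S_{i+1}=S_i\setminus f(S_i)$ as long as $S_i\neq\emptyset$. By (3), the layers $f(S_i)$ obtained in this way partition $S$. Give the worlds of $f(S_i)$ rank $i$, and let $\preceq$ compare ranks.

*Admissible inputs.* Let $A$ be admissible, and let $i$ be the least rank in $A$. Then $A\subseteq S_i$ and
$$\min(A,\preceq)=A\cap f(S_i)\neq\emptyset.$$
If $A=S_i$, this set is $f(A)$. Otherwise, apply (F5) to $S_i=A\cup(S_i\setminus A)$ and intersect with $A$. By (3), the set $A\cap f(S_i)$ is $f(A)$ or empty, and we have just seen that it is not empty. Thus $f(A)=\min(A,\preceq)$. In particular, if $K$ meets $S$, then (F3) gives $\min(S,\preceq)=f(S)=K\cap S$.

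*Arbitrary inputs.* If $f(A)\not\subseteq A$, then $f(A)=K$ by (F1). If $A$ misses $S$, then $A$ has no admissible subset, so $f(A)=K$ by (F1) and (F2).

In the remaining case, $B=A\cap S$ is admissible and $f(A)\subseteq A$. By (F4), $\emptyset\neq f(A)\subseteq B$. Since $f(A\setminus S)=K$, applying (F5) to $A=B\cup(A\setminus S)$ shows that $f(A)$ is one of
$$f(B),\qquad K,\qquad f(B)\cup K.$$
If $f(A)\neq f(B)$, it follows that $\emptyset\neq K\subseteq f(A)\subseteq B$. But then $f(B)=K$ by (F3), so the three sets coincide, a contradiction. Hence $f(A)=f(B)=\min(B,\preceq)=\min(A,\preceq)$. ∎

### Proof of Theorem 4

Both sides imply (DL6). Fix a state $\Psi$ and put $S=R_\Psi$. By Lemma 3(a), postulates (DL1)–(DL4) at $\Psi$ are exactly (F1)–(F4), and (DL7) is (F5).

*The "if" direction.* We first check (F0). For $\omega\in S$, condition (s2) gives $\omega\in f(\{\omega\})$. If $\omega\in K$, then $f(\{\omega\})=\{\omega\}$ by (F3). If $\omega\notin K$, then $f(\{\omega\})\neq K$, and the same equality follows from (F1).

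Lemma 5 now provides a faithful total preorder on $S$ satisfying (2). If $A$ contains some $\omega\in S$, then (F0) and (CL5) give $f(A)\subseteq A$. So (2) is (1).

Finally, suppose $S=\emptyset$. By (F2), $f$ is constantly $K$, so every world of $K$ satisfies (s1) and (s2). Hence $f(\Omega)=K\subseteq S=\emptyset$, contradicting (NT).

*The "only if" direction.* By Lemma 3(b), $S=\mathcal S_\Psi$. By (1), $f(A)$ is an admissible subset of $A$ if $A$ meets $S$, and equals $K$ otherwise. This gives (DL1), (DL2), (DL4), (DL5) and (NT). Three postulates remain.

- **(DL3)** If an admissible set $A$ meets $K$, then $\min(S,\preceq_\Psi)=K\cap S$ by faithfulness. Since $A$ meets this set, $\min(A,\preceq_\Psi)=A\cap K$.
- **(DL7)** The value $f(A)$ depends only on $A\cap S$, which settles the case in which $A$ or $B$ misses $S$. Otherwise the minimal worlds of $A$ are strictly below, strictly above, or equivalent to those of $B$. Accordingly, $f(A\cup B)$ is $f(A)$, $f(B)$, or $f(A)\cup f(B)$.
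- **(CL5)** Let $f(A)\subseteq A\subseteq B$. If $B$ meets $S$, then $f(B)\subseteq B$. Otherwise both sets miss $S$, and $f(B)=K=f(A)\subseteq B$. ∎

### Proof of Corollary 6

The "if" direction above uses (NT) only for $f(\Omega)\neq\emptyset$, which here follows from (DL5). It uses (CL5) only to obtain $f(A)\subseteq A$ when $A$ meets $S$. For such $A$, the set $f(A)$ is admissible by (F4), whereas $K$ is not. So $f(A)\subseteq A$ follows from (F1). ∎

### Proof of Theorem 8

Both sides imply (IL6), so we may call a set $A$ inherent or immanent when $\varphi_A$ is. By the assumption on $\mathcal E$, for every $A$ there is a state with $K\neq A$.

*The "if" direction.* Revision by a consistent inherent formula produces a state with a consistent belief set. By (IL5) at that state, $\emptyset$ is not inherent. Hence all immanent sets are non-empty.

Suppose that $A$ is inherent and $|A|\geq2$. Choose $\Psi$ with $K\neq A=f(A)$, and write $A$ as the union of two proper subsets. By (IL7), one of them, say $B$, has $f(B)\neq K$. By (IL1) and (IL2), $\emptyset\neq f(B)\subseteq B\subsetneq A$. Now (IL3) at the state $\Psi\star\varphi_B$ gives
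$$\mathrm{Mod}((\Psi\star\varphi_B)\star\varphi_A)=f(B)\neq A,$$
which contradicts the inherence of $A$.

So all inherent sets are singletons. Their union $S$ is non-empty, and the immanent sets are exactly the admissible sets for $S$. At every state, inherence gives (F0), and (IL1)–(IL4) and (IL7) give (F1)–(F5). Lemma 5 provides a faithful total preorder on $S$, and (F0) and (CL5) turn (2) into (1) as before.

*The "only if" direction.* Let $S$ be the common domain. By (1), $\{\omega\}$ is inherent for every $\omega\in S$, so a consistent inherent formula exists. If $A$ is inherent, then (1) at a state with $K\neq A$ shows that $A=f(A)$ is admissible. Thus the immanent sets are exactly the admissible sets. By Lemma 3, "immanent" and "reasonable" therefore agree in every state, and Theorem 4 gives (IL1)–(IL7) and (CL5). ∎
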